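# Diffusion Blend Revisited: A Short Proof of the Approximation Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion Blend (Cheng et al., 2025) aligns a diffusion model with a combination of rewards by averaging the drifts of separately fine-tuned models. Its main theoretical result identifies the aligned drift, expresses the blending error through the gradient $\Delta$ of a Jensen gap, and shows that $\|\Delta\|\le L_1L_2+L_3$. Almost all of the work lies in this inequality, whose proof splits $\Delta$ into two terms and estimates both. We show that no split is needed. When the randomness is that of the backward process, one application of Jensen's inequality and one of Cauchy–Schwarz give $\|\Delta\|\le L_1L_2$, without a reward density or a bound on the reward. When the reward is normalized and has a regular density, as in the original proof, one integration by parts gives $\|\Delta\|\le L_3$. Either argument alone yields the original inequality.

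## 1 Introduction

Fine-tuning a diffusion model fixes both the reward and the strength of the KL penalty. Cheng et al. (2025) make both adjustable at sampling time by combining the drifts of a few fine-tuned models. Their main theoretical result comes in three statements. Proposition 1 writes the aligned drift as the pre-trained drift plus a control term. Lemma 1 bounds the error $\Delta$ made by linearizing this term in the reward. Lemma 2 turns the linearization into a blending formula.

The first and third statements follow from Bayes' rule and linearity. The error bound is the substantial step. Its published proof differentiates both the random reward and its density. It bounds the first contribution by centering and Cauchy–Schwarz, and the second by comparison with a location family and two integrations by parts. This raises a question:

*Does the bound need both contributions, or is one enough?*

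One is enough. Our contributions are as follows.

- We prove $\|\Delta\|\le L_1L_2$ from a single tangent inequality for the Jensen gap. This removes the density, the boundary conditions, the integrations by parts, the normalization of the reward and the term $L_3$.
- We prove separately that $\|\Delta\|\le L_3$ under hypotheses that the original proof already uses. This recovers the original result however its noise variable is interpreted.
- We prove all the other statements of the original analysis, keeping its numbering. These include its result on randomly sampled drifts, for which we need neither Itô's formula nor a Fokker–Planck equation.

## 2 Related Work

*Reward-tilted diffusions:* The formula for the aligned drift is an instance of Doob's $h$-transform. Uehara et al. (2024) derive it by stochastic control, Cheng et al. (2025) derive it by Bayes' rule, and Lu (2026) gives an exposition. Our proofs of Proposition 1 and Lemma 2 condense those of Cheng et al., and we claim no novelty for them.

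*Linearization error:* Uehara et al. (2024) observe that the linearization is exact when the reward is a function of the noisy state plus independent noise. Potaptchik et al. (2025) expand the tilted drift in joint cumulants, and Ishii et al. (2026) bound a related remainder by third mixed moments. Those estimates involve different quantities from the ones studied here. Zhang et al. (2026) avoid the error by changing the fine-tuning objective. The only earlier proof of $\|\Delta\|\le L_1L_2+L_3$ that we know is the original one.

*Gradients of expectations:* Pathwise and score-function differentiation are classical alternative ways to compute one gradient (L'Ecuyer, 1990; Mohamed et al., 2020), and our simplification rests on this fact. Our tangent inequality is the form of Jensen's inequality known as the Gibbs–Bogoliubov inequality. The Cauchy–Schwarz step and the cancellation by integration by parts both occur in Cheng et al. What we add is that each suffices alone.

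*Independent switching:* Our proof of Proposition 2 uses the second-moment argument behind the exact law of large numbers (Sun, 2006).

## 3 Preliminaries and Problem Formulation

**Diffusion model:** Fix $t>0$. Let $x_0\sim p^{\mathrm{pre}}$ on $\mathbb R^d$ and $x_t=\gamma_tx_0+s_t\xi$, where $s_t>0$ and $\xi$ is an independent standard Gaussian. This covers both variance-preserving and variance-exploding noise. Let $k(x,x_0)$ be the Gaussian density of $x_t$ given $x_0$. The marginal density and the conditional expectation given $x_t=x$ are

$$
p_t^{\mathrm{pre}}(x)=\mathbb E\,k(x,x_0),\qquad
\mathbb E_x[G(x_0)]=\frac{\mathbb E[G(x_0)\,k(x,x_0)]}{p_t^{\mathrm{pre}}(x)}.\tag{1}
$$

Both $k$ and $\nabla_xk$ are bounded, so (1) can be differentiated under the expectation for every integrable $G$. The backward drift is

$$
f^{\mathrm{pre}}(x,t)=-\tfrac12\beta(t)x-\beta(t)\nabla\log p_t^{\mathrm{pre}}(x).\tag{2}
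$$

**Aligned model:** For a reward $r$ and a KL weight $\alpha>0$, put $R=r(x_0)/\alpha$. We assume throughout that $R$ and $e^R$ are integrable. The aligned law is $p^{\mathrm{tar}}=p^{\mathrm{pre}}e^{r/\alpha}/Z$, where $Z=\mathbb Ee^R$. As in Cheng et al., the aligned drift $f^{(r,\alpha)}$ is (2) with $p_t^{\mathrm{pre}}$ replaced by the noised density $p_t^{\mathrm{tar}}$.

Define the control term, its linearization and the error by

$$
u^{(r,\alpha)}=\nabla_x\log\mathbb E_xe^R,\qquad
\bar u^{(r,\alpha)}=\nabla_x\mathbb E_xR,\qquad
\Delta^{(r,\alpha)}=u^{(r,\alpha)}-\bar u^{(r,\alpha)}.
$$

We omit $t$ and $(r,\alpha)$ when they are fixed. Thus $\Delta=\nabla J$, where

$$
J(x)=\log\mathbb E_xe^R-\mathbb E_xR
$$

is the Jensen gap.

**Error constants:** Write $R=\tilde r(x_t)+\eta(\omega,x_t)$, where $\tilde r$ is deterministic and $\omega$ is a noise variable. Let $p(\rho\mid x)$ be the conditional density of $R$, if it exists, and set

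$$
D(\rho)=\nabla_x\log p(\rho\mid x)+\mathbf 1\,\partial_\rho\log p(\rho\mid x)\qquad\text{on }\{p>0\}.
$$

Here $\mathbf 1=(1,\dots,1)$ makes explicit the sum of a vector and a scalar in the original statement. Our proof works with any fixed vector in its place. The three constants are

$$
L_1=\sqrt{\mathbb E\big[\|\nabla_x\eta(\omega,x)\|^2\mid x_t=x\big]},\qquad
L_2=\frac{\sqrt{\operatorname{Var}_x(e^R)}}{\mathbb E_xe^R},\qquad
L_3=\Big(1+\frac1\alpha\Big)\sup_\rho\|D(\rho)\|.
$$

**Problem:** *Prove directly that, at a given point $x$,*

$$
\|\Delta(x)\|\le L_1L_2+L_3.\tag{3}
$$

## 4 Analysis of Diffusion Blend

We begin with the exact drift. All proofs are in Appendix A.

**Proposition 1.** *We have $f^{(r,\alpha)}=f^{\mathrm{pre}}-\beta(t)\,u^{(r,\alpha)}$.*

The next statement is the main one. Its two parts are alternative routes to (3), and neither uses the other.

**Lemma 1.** *Fix $x\in\mathbb R^d$.*

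*(a) Let $\omega$ be backward noise: its law does not depend on $y$, and for $y$ near $x$ the variable $R_y=\tilde r(y)+\eta(\omega,y)$ has the law of $R$ given $x_t=y$. If $y\mapsto\eta(\omega,y)$ is differentiable in mean square at $x$ and $L_2<\infty$, then*

$$
\|\Delta(x)\|\le L_1L_2.
$$

*(b) If $R$ has a density and $p(\cdot\mid x)$ is locally absolutely continuous on $\mathbb R$, then*

$$
\|\Delta(x)\|\le(1+\mathbb E_x|R|)\sup_\rho\|D(\rho)\|.
$$

*In particular, $\|\Delta(x)\|\le L_3$ when $|r|\le1$.*

*Remark 1 (Hypotheses).* The original proof sets $\max|r/\alpha|=1/\alpha$ and integrates the density by parts over $\mathbb R$. It therefore uses the hypotheses of (b), and (b) recovers its conclusion with no assumption on $\omega$ or $\eta$.

Part (a) follows the statement in the main text of Cheng et al., where $\omega$ drives the backward diffusion. By dominated convergence, its differentiability hypothesis holds whenever $\eta(\omega,\cdot)$ is almost surely differentiable at $x$ and Lipschitz near $x$ with a square-integrable constant. The condition $L_2<\infty$ is automatic for bounded rewards.

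*Remark 2 (Why half of the work disappears).* Put $W=e^R/\mathbb E_xe^R$ and $\varphi(\rho)=e^\rho/\mathbb E_xe^R-\rho$. The original proof writes $\Delta=I_1+I_2$, where

$$
I_1=\mathbb E[(W-1)\nabla_x\eta\mid x_t=x],\qquad I_2=\int\varphi(\rho)\,\nabla_xp(\rho\mid x)\,d\rho.
$$

Appendix A.2 shows that $I_1=\Delta$ under (a) and $I_2=\Delta$ under (b). The dependence on $x$ can be placed in the random variable or in its law, and placing it in both counts the derivative twice. Inequality (3) remains true, but only one of its summands is needed.

The blending formula now follows from the linearity of $\bar u$ in $r/\alpha$.

**Lemma 2.** *Let $r(w)=\sum_{i=1}^mw_ir_i$ with $\sum_iw_i=1$, and let $\lambda>0$. Then*

$$
f^{(r(w),\alpha/\lambda)}=(1-\lambda)f^{\mathrm{pre}}+\lambda\sum_iw_if^{(r_i,\alpha)}
+\beta(t)\Big(\lambda\sum_iw_i\Delta^{(r_i,\alpha)}-\Delta^{(r(w),\alpha/\lambda)}\Big).
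$$

The cases $\lambda=1$ and $m=1$ are the two identities of Cheng et al., which underlie their algorithms DB-MPA and DB-KLA. Lemma 1, applied to each reward, bounds the terms of the remainder.

### 4.1 The sampled-drift variant

A third algorithm, DB-MPA-LS, draws one drift at random at each step. Cheng et al. justify it by an equality of marginals in continuous time. In fact the paths coincide.

**Proposition 2.** *Let $f_1,f_2$ be Lipschitz, and let $B$ be a Brownian motion. Let $(Y_t)_{t\in[0,T]}$ be pairwise independent Bernoulli$(a)$ variables for which time integrals are defined and Fubini's theorem holds. Then continuous solutions of*

$$
\begin{aligned}
dX^1_t&=\big(af_1+(1-a)f_2\big)(X^1_t)\,dt+\sigma(t)\,dB_t,\\
dX^2_t&=\big(Y_tf_1+(1-Y_t)f_2\big)(X^2_t)\,dt+\sigma(t)\,dB_t
\end{aligned}
$$

*with the same initial value coincide almost surely. In particular, their marginals agree.*

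*Remark 3.* The original proof also exchanges expectation and time integration. For $0<a<1$, such a process $Y$ cannot be jointly measurable in the usual sense. The statement should therefore be read in a Fubini extension, with time integrals taken against an extension of Lebesgue measure (Sun, 2006; Sun and Zhang, 2009). Neither proof asserts exactness at a positive step size.

## 5 Examples

**Removing $L_3$ can make an infinite bound exact.** Suppose that $R$ given $x_t=x$ is $\mathcal N(\kappa(x),\tau^2)$ with $\tau>0$, as happens for Gaussian data and a linear reward. Take $\eta=\tau\omega$ with $\omega$ standard Gaussian. Then $L_1=0$, and Lemma 1(a) gives $\Delta=0$. However,

$$
D(\rho)=(\nabla\kappa(x)-\mathbf 1)\,\frac{\rho-\kappa(x)}{\tau^2},
$$

so the right side of (3) is infinite unless $\nabla\kappa(x)=\mathbf 1$.

**The hypotheses of (a) and (b) cannot both be dropped.** Let $d=\alpha=1$, let $x_0$ be uniform on $[-1,1]$, and let $R=x_0$. Take $x_t=x_0+\omega$ with *forward* noise $\omega\sim\mathcal N(0,s^2)$, so that $\eta(\omega,x)=x-\omega-\mathbb E_xR$. The density $p(\rho\mid x)$ is proportional to $e^{-(\rho-x)^2/(2s^2)}$ on $(-1,1)$ and jumps at the endpoints. Neither part of Lemma 1 applies.

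The normalizing constant is even in $x$. Hence at $x=0$ we have $\partial_xp=-\partial_\rho p$ on $(-1,1)$, and $L_3=0$. With $b=p(1^-\mid0)>0$, integration by parts gives, for smooth $\psi$,

$$
\partial_x\mathbb E_x\psi(R)\big|_{x=0}=\mathbb E_0\psi'(R)-b\,\big(\psi(1)-\psi(-1)\big).
$$

Choosing $\psi(\rho)=\rho$ gives $L_1=2b$. Choosing $\psi=\varphi$ gives

$$
|\Delta(0)|=2b\,\Big|\frac{\sinh 1}{\mathbb E_0e^R}-1\Big|.
$$

As $s\to0$, the posterior concentrates at $0$. Thus $L_2\to0$, while $|\Delta(0)|/L_1\to\sinh1-1>0$. Inequality (3) therefore fails for small $s$.

## 6 Conclusions

The linearization error of Diffusion Blend has a pathwise representation and a score-function representation. Each leads in a few lines to one summand of the known bound, so either can replace the original proof. When both apply and $|r|\le1$, the bound improves from $L_1L_2+L_3$ to $\min\{L_1L_2,L_3\}$.

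## A Technical Proofs

### A.1 Proof of Proposition 1

By (1),

$$
p_t^{\mathrm{tar}}(x)=\mathbb E[e^Rk(x,x_0)]/Z=p_t^{\mathrm{pre}}(x)\,\mathbb E_x[e^R]/Z.
$$

Take logarithmic gradients and substitute into (2). ∎

### A.2 Proof of Lemma 1

**Part (a).** Let $W=e^{R_x}/\mathbb Ee^{R_x}$ and $\delta_y=\eta(\omega,y)-\eta(\omega,x)$. The deterministic term $\tilde r$ cancels in $J$. Jensen's inequality for the probability measure $W\,d\mathbb P$ therefore gives

$$
J(y)-J(x)=\log\mathbb E[We^{\delta_y}]-\mathbb E\delta_y\;\ge\;\mathbb E[(W-1)\delta_y].
$$

Both sides vanish at $y=x$. Both are differentiable there: the left by (1), and the right because $W$ is square integrable and $\eta$ is differentiable in mean square. Their difference has a local minimum at $x$, so their gradients agree:

$$
\Delta(x)=\mathbb E[(W-1)\nabla_x\eta(\omega,x)].
$$

Since $\mathbb E(W-1)^2=L_2^2$, Cauchy–Schwarz gives $\|\Delta(x)\|\le L_1L_2$. ∎

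**Part (b).** We may assume that $D$ is bounded. With $x$ fixed, let $\varphi(\rho)=e^\rho/\mathbb E_xe^R-\rho$, so that $\mathbb E_x\varphi'(R)=0$. The chain rule and integration by parts give, respectively,

$$
\Delta(x)=\int\varphi\,\nabla_xp\,d\rho,\qquad
\int\varphi\,\partial_\rho p\,d\rho=-\mathbb E_x\varphi'(R)=0.\tag{4}
$$

Adding $\mathbf 1$ times the second identity to the first yields $\Delta(x)=\mathbb E_x[\varphi(R)D(R)]$. The claim follows from $\mathbb E_x|\varphi(R)|\le1+\mathbb E_x|R|$.

No further hypothesis is needed in (4). If $q$ is the density of $R$, then

$$
p(\rho\mid x)=q(\rho)\,\mathbb E[k(x,x_0)\mid R=\rho]/p_t^{\mathrm{pre}}(x).
$$

Hence $\|\nabla_xp\|\le Cq$ locally uniformly in $x$, which permits differentiation under the integral. As $p\ge0$, its derivatives vanish almost everywhere on $\{p=0\}$. Setting $D=0$ there, we have $\nabla_xp+\mathbf 1\,\partial_\rho p=pD$ almost everywhere. Thus $\varphi p$ and its derivative in $\rho$ are both integrable, and there are no boundary terms. ∎

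### A.3 Proof of Lemma 2

By Proposition 1,

$$
f^{(r,\alpha)}-f^{\mathrm{pre}}+\beta(t)\Delta^{(r,\alpha)}=-\beta(t)\nabla_x\mathbb E_x[r(x_0)/\alpha].
$$

The right side is linear in $r/\alpha$. Apply this to $r(w)/(\alpha/\lambda)=\sum_i\lambda w_i\,(r_i/\alpha)$ and rearrange, using $\sum_iw_i=1$. ∎

### A.4 Proof of Proposition 2

Put $A_t=\int_0^t(Y_s-a)\,ds$. By Fubini's theorem and pairwise independence,

$$
\mathbb EA_t^2=\int_0^t\!\!\int_0^t\operatorname{Cov}(Y_s,Y_v)\,ds\,dv=0.
$$

Since $A$ is continuous, almost surely $A\equiv0$. On this event, $\int_0^t(Y_s-a)g(s)\,ds=0$ for every $t$ and every step function $g$, and hence for every continuous $g$ by uniform approximation.

Taking $g(s)=(f_1-f_2)(X_s^2)$ shows that $X^2$ solves the equation for $X^1$. If $K$ is a common Lipschitz constant of $f_1$ and $f_2$, then

$$
\|X_t^1-X_t^2\|\le K\int_0^t\|X_s^1-X_s^2\|\,ds,
$$

and Grönwall's inequality gives $X^1=X^2$. For $m$ drifts, apply the same argument to the indicator of each choice. ∎
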